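\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sU}{\mathsf{U}}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Interactive Noisy Network Coding\\ for Sparse Reciprocal Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a relaying scheme for full-duplex Gaussian networks whose gains are
fixed, known, and equal in magnitude in the two directions. It superimposes a
decoded layer on a quantized layer. Neighbors use the decoded layer to settle
doubtful quantizer outputs, so that almost no noise is forwarded. Suppose that
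there are at most $N$ antennas, each with at most $\Delta$ gains of
non-negligible strength. For multiple source multicast and for single source
broadcast, every rate tuple in the cut-set region whose nonzero rates are at
least $1/N$ is achievable once the power is multiplied by
$O(\Delta^{28}\log N)$. This is a gap of $O(\log\Delta+\log\log N)$ dB,
uniformly over the gains and the topology, whereas the known guarantee for noisy
network coding needs order $\log N$ dB. A converse for arbitrary codes shows
that order $\log\Delta$ dB is necessary. The worst-case gap is therefore
$\Theta(\log\Delta)$ dB for large $\Delta$ with $\log N\le\Delta\le N/2$.
\end{abstract}

\section{Introduction}

In a Gaussian relay network, every antenna receives a noisy linear combination
of the signals sent by the others, and every node may relay. The relay channel,
the two-way relay channel and layered multihop networks are special cases.
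Wireless propagation adds two features to this model. It is reciprocal, so a
gain has the same magnitude in both directions. It is also often local, so an
antenna hears far fewer antennas than the network contains.

The capacity of such a network is usually compared with the cut-set bound. The
basic strategies, decode-forward and compress-forward, are due to Cover and
El~Gamal \cite{coga79}. Avestimehr et al.\ \cite{adt11} approached the cut-set
bound within a number of bits that does not depend on the gains. Noisy network
coding \cite{lkgc11} and distributed decode-forward \cite{lkk17} do so for
multiple source multicast and for broadcast, respectively. These gaps are linear
in the number $N$ of antennas, and for general networks a linear gap in bits is
unavoidable \cite{cooz15,wuoz16}. It is then natural to ask instead how much
extra \emph{power} closes the gap.

The obstacle is noise accumulation. Each quantizing relay forwards some noise,
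and a cut must carry the noise of all the relays behind it. Kolte et al.\
\cite{koe15} showed that coarse quantization trades a factor $1+Q$ in power
against a rate loss of $N/Q$. A bounded loss then costs order $\log N$ dB.
Niesen et al.\ \cite{nnw13} removed the dependence on depth for layered networks
with i.i.d.\ Rayleigh fading, by a method that relies on the variation of the
gains. Ramalingam and Wang \cite{rawa11} proposed that relays decode one layer of
a superposition code and use it to improve the compression of the other layer.
Lee and Chung \cite{lech15} gave a more general scheme of this kind. These two
papers do not quantify how much of the accumulated noise a decoded layer can
remove.

In this paper we show that in sparse reciprocal networks it can remove nearly all
of it. Let the nodes be full duplex, let the gains be fixed and known, and let
each antenna have at most $\Delta$ gains with signal-to-noise ratio $N^{-100}$ or
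more. For multiple source multicast and single source broadcast, we achieve every
point of the cut-set region whose nonzero rates are at least $1/N$, using
$O(\log\Delta+\log\log N)$ dB of extra power. The dependence on $N$ is
exponentially smaller than in \cite{koe15}, and the total is $o(\log N)$ dB
whenever $\Delta=N^{o(1)}$. We also prove that the term $\log\Delta$ cannot be
avoided by any code.

The scheme, which we call interactive noisy network coding, works as follows. A
relay quantizes coarsely. Noise of ordinary size can change the result only if
the sample is close to a cell boundary, and the relay can see when this happens.
It reports these few samples to its neighbors over the reverse links. They reply
with a few low-order digits of their contributions, and the relay corrects its
output. Only the far tail of the noise escapes this procedure. The forwarded
noise thus falls exponentially with the extra power, rather than in inverse
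proportion to it. Chern et al.\ \cite{cfo13} showed that reverse links change the
unicast capacity by an amount that is bounded for a network of given size. Here
they serve to control the dependence on the size.

Several ingredients are known. Rounding each received contribution separately is
the discrete superposition model of Anand and Kumar \cite{anku11}. Recovering a
sum from residues goes back to K\"orner and Marton \cite{koma79}, and removing
interference by modular reduction is standard in lattice relaying \cite{naga11}.
Bursty signaling on weak links is used in \cite{nidi13}. Asking for more
precision only near a rounding boundary is Ziv's strategy in computer arithmetic
\cite{ziv91}. Reverse hypercontractivity was first applied to relay converses by
Liu and \"Ozg\"ur \cite{lioz18}.

Section II develops the scheme for a single hop. Section III extends it to
multicast and broadcast networks and proves the main result,
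Theorem~\ref{th.main}. Section IV treats two examples: planar networks with
absorption, and a diamond network that yields the converse.

\section{Interactive Noisy Network Coding for a Single Hop}

Consider a network of full-duplex nodes, each with one or more antennas. Antenna
$i$ receives
\[
Y_i=\sum_j g_{ij}X_j+Z_i ,
\]
where the $Z_i$ are standard Gaussian and independent across antennas and time.
The real gains $g_{ij}$ are fixed and known to all nodes, and $g_{ij}=0$ if $i$
and $j$ belong to the same node. The inputs of a node depend on its messages and
its past outputs. ``Power $P$'' means that the expected average power of each
antenna is at most $P$. Logarithms are natural.

Fix $P$ and integers $2\le\Delta\le N$. Call $j$ a \emph{neighbor} of $i$ if
$Pg_{ij}^2\ge N^{-100}$. An \emph{$(N,\Delta)$-network} has at most $N$ antennas,
satisfies $|g_{ij}|=|g_{ji}|$ for all $i,j$, and has at most $\Delta$ neighbors
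per antenna. The other gains need not vanish, and there is no upper limit on any
gain.

The parameters of the scheme are
\begin{gather*}
\kappa=\frac1{6\Delta^4},\qquad \lambda=\frac3\kappa,\qquad
\tau=8\sqrt{\log N},\qquad u=9\Delta+\tau,\qquad L=250\Delta^6,\\
\Lambda=8\Delta uL,\qquad \Gamma=3\lambda^3\Lambda^2 .
\end{gather*}
It uses power $\gamma P$, where
\begin{equation}\label{eq.gamma}
\gamma=21\,\Gamma=O\bigl(\Delta^{26}(\Delta^2+\log N)\bigr)
\end{equation}
with an absolute implied constant. Put
\[
h_{ij}=g_{ij}\sqrt{\Gamma P},\qquad w_{ij}=\min\{1,h_{ij}^2\}.
\]
After the inputs are rescaled, the network at power $\gamma P$ has gains $h_{ij}$
and power $21$. We work in these units.

Call $j\to i$ a \emph{link} if $w_{ij}\ge N^{-4}$, and a \emph{strong link} if
$w_{ij}=1$. Both notions are symmetric in $i$ and $j$. Since $u\le13N$, we have
$\Gamma\le2^{44}N^{28}\le N^{72}$. Hence
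\begin{equation}\label{eq.far}
|h_{ij}|\le N^{-14}\quad\text{if $j$ is not a neighbor of $i$.}
\end{equation}
In particular, links join neighbors.

In one hop, all antennas transmit at once. Antenna $j$ holds real symbols
$x_{jt}$ and a data word for each outgoing link. Antenna $i$ wants the data words
of its incoming links and the integers $V_{it}$ defined by
\begin{equation}\label{eq.V}
a_{ijt}=\Bigl[\frac{h_{ij}x_{jt}}u\Bigr],\qquad
s_{it}=\sum_{j:\ j\to i\text{ strong}}a_{ijt},\qquad
V_{it}=\Bigl\lfloor\frac{s_{it}+\theta_{it}}L\Bigr\rfloor .
\end{equation}
Here $[\,\cdot\,]$ is the nearest integer and the $\theta_{it}$ are fixed
offsets. Note that $V_{it}$ does not depend on the noise. Throughout,
$o(\cdot)$ refers to $n\to\infty$ with the network and $b$ fixed.

\medskip
\begin{theorem}\label{th.hop}
Fix an $(N,\Delta)$-network and an integer $b\ge1$. For every sufficiently large
multiple $n$ of $\Delta^3$, there are sets $\Omega_{jt}\subseteq[-1,1]$ of
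Lebesgue measure at least $1/(4\Delta)$, offsets $\theta_{it}\in[0:L-1]$, where
$t\in[1:bn]$, and a protocol with $(b+2)n$ channel uses such that the following
holds. Let $x_{jt}$ be uniform on $\Omega_{jt}$, and let the data word of each
link $j\to i$ be uniform on a set of size $\lfloor e^{\kappa w_{ij}n}\rfloor^b$,
all independently. Then
\begin{enumerate}
\item each antenna has average power at most $21$ in every realization;
\item with probability $1-o(1)$, every data word is decoded at the end of its
link;
\item antenna $i$ obtains integers $\hat V_{it}$ from a finite set, with
$H(\hat V_{it}-V_{it})\le4N^{-16}$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The protocol has $b+2$ blocks of $n$ slots. In each block, every link carries a
\emph{payload}, which consists of a data part and a control part. Each part takes
$\lfloor e^{\kappa w_{ij}n}\rfloor$ values. The control parts hold queries and
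answers, following the schedule in Table~\ref{tb.coding}.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccccc}
\hline
Block & $1$ & $2$ & $3$ & $\cdots$ & $b$ & $b+1$ & $b+2$\\ \hline
Symbols and data of block & $1$ & $2$ & $3$ & $\cdots$ & $b$ & -- & --\\
Queries about block & -- & $1$ & $2$ & $\cdots$ & $b-1$ & $b$ & --\\
Answers about block & -- & -- & $1$ & $\cdots$ & $b-2$ & $b-1$ & $b$\\ \hline
\end{tabular}
\caption{Interactive noisy network coding for a single hop.}
\label{tb.coding}
\end{table}

\noindent\emph{Codebook generation:} The same construction is used in every
block.
\begin{enumerate}
\item Say that distinct links $j\to i$ and $j'\to i'$ conflict if $i$ and $i'$
have a common neighbor. This includes the cases $i=i'$ and $j=j'$. A link
conflicts with fewer than $\Delta^3$ others, so the links can be colored with
$\Delta^3$ colors without conflict. Give each color $n/\Delta^3$ slots. The link
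$j\to i$ is \emph{active} in the first $n_{ij}=\lfloor w_{ij}n/\Delta^3\rfloor$
slots of its color. In any slot, an antenna is a neighbor of the receiver of at
most one active link.

\item Suppose that $j$ is a neighbor of such a receiver $i$ in slot $t$. Divide
the circle $\mathbb R/14\mathbb Z$ into $7\Delta$ arcs of length $2/\Delta$. For
one of the arcs, the set of $x\in[-1,1]$ such that $h_{ij}x$ lies in that arc has
measure at least $2/(7\Delta)\ge1/(4\Delta)$. Let $\Omega_{jt}$ be this set and
$\phi_{jt}$ the midpoint of the arc. For all other $j$, let
$\Omega_{jt}=[-1,1]$.

\item For each link $j\to i$, choose a binary code of length $n_{ij}$, minimum
distance at least $n_{ij}/10$ and size at least $e^{0.36n_{ij}}$. It exists by
the Gilbert--Varshamov bound. Its codewords represent the payloads of \emph{all}
links $j\to i'$ with $|h_{i'j}|\le|h_{ij}|$. These payloads take at most
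$e^{2\kappa\Delta w_{ij}n}=e^{w_{ij}n/(3\Delta^3)}$ values together, so the code
is large enough for large $n$.

\item Write $q_{it}(s)=\lfloor(s+\theta_{it})/L\rfloor$. For a given integer $s$,
exactly $4\Delta$ of the $L$ possible offsets make $q_{it}$ nonconstant on
$[s-2\Delta:s+2\Delta]$. By averaging, choose $\theta_{it}$ so that
\begin{equation}\label{eq.boundary}
\Pr\bigl\{q_{it}\text{ is not constant on }[s_{it}-2\Delta:s_{it}+2\Delta]\bigr\}
\le4\Delta/L .
\end{equation}
\end{enumerate}

\noindent\emph{Encoding:} Antenna $j$ sends $X_{jt}=x_{jt}+U_{jt}$. If a link
$j\to i$ is active in slot $t$ and $c\in\{0,1\}$ is the current bit of its
codeword, then $U_{jt}=7c/h_{ij}$. Otherwise $U_{jt}=0$. In the last two blocks,
$x_{jt}$ is a fixed point of the set chosen in step 2. Unused parts of payloads
take a fixed value. In each block,
\[
\sum_tU_{jt}^2\le\sum_{i:\ j\to i\text{ a link}}\frac{49\,n_{ij}}{h_{ij}^2}
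\le\frac{49n}{\Delta^2}\le(3.5)^2n .
\]
So the average power is at most $(4.5)^2<21$, which proves the first claim. Also
$|X_{jt}|\le1+7N^2\le8N^2$. By \eqref{eq.far}, all the non-neighbors of an
antenna together contribute at most $8N^{-11}\le1/2$ to the magnitude of its
output.

\medskip
\noindent\emph{Decoding:} After each block, antenna $i$ takes three steps. Their
properties are stated for the case that the payloads are decoded correctly.

First, it decodes its incoming codewords. If $j\to i$ is active in slot $t$, then
no other neighbor $k$ of $i$ has $U_{kt}\ne0$. Therefore
\[
Y_{it}-\sum_{k\text{ neighbor of }i}\phi_{kt}\equiv7c+d+Z_{it}\pmod{14},
\qquad |d|\le\Delta\cdot\frac1\Delta+\frac12=\frac32 .
\]
Choosing the nearer of $0$ and $7$ on the circle gives $c$ whenever $|Z_{it}|<2$.
Minimum distance decoding then succeeds if fewer than $n_{ij}/20$ of the active
slots have $|Z_{it}|\ge2$. This condition involves only the noise, so it is
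sufficient however the payloads were chosen.

Second, it removes the decoded layer. Let $j$ be a neighbor of $i$, and let
$j\to i'$ be active. If $|h_{i'j}|\le|h_{ij}|$, then $j\to i$ is a link, and its
codeword contains every payload in the codeword of $j\to i'$. So antenna $i$
knows $U_{jt}$ and subtracts $h_{ij}U_{jt}$. If $|h_{i'j}|>|h_{ij}|$, then
$|h_{ij}U_{jt}|\le7$. In addition, $|h_{ij}x_{jt}|\le1$ unless $j\to i$ is strong.
What remains is
\begin{equation}\label{eq.clean}
Y'_{it}=\sum_{j:\ j\to i\text{ strong}}h_{ij}x_{jt}+e_{it}+Z_{it},
\qquad |e_{it}|\le8\Delta+\tfrac12\le9\Delta .
\end{equation}

Third, in the first $b$ blocks, it computes $\hat s_{it}=[Y'_{it}/u]$. It
\emph{flags} slot $t$ if $q_{it}$ is not constant on
$[\hat s_{it}-\Delta:\hat s_{it}+\Delta]$.

\medskip
\noindent\emph{Interaction:} Let $\delta=5\Delta/L=1/(50\Delta^5)$. In the next
block, antenna $i$ sends the set of flagged slots to every $j$ for which $j\to i$
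is strong. If there are more than $\delta n$ flags, it keeps only the first
$\lfloor\delta n\rfloor$. This query travels over $i\to j$, which is strong by
reciprocity. One block later, antenna $j$ answers with
$a_{ijt}\bmod(2\Delta+1)$ for each flagged $t$.

A strong link thus carries one query and one answer per block. Together they take
at most
\[
(e/\delta)^{\delta n}(2\Delta+1)^{\delta n}\le e^{7\Delta\delta n}
=e^{0.14\,n/\Delta^4}
\]
values, because $\log(e/\delta)\le5\Delta$ and $\log(2\Delta+1)\le2\Delta$. Since
$0.14<1/6$, they fit in the control part for large $n$.

By adding the answers, antenna $i$ learns $s_{it}\bmod(2\Delta+1)$ in each flagged
slot. Let $\tilde s_{it}$ be the unique integer in
$[\hat s_{it}-\Delta:\hat s_{it}+\Delta]$ with this residue. In the other slots
let $\tilde s_{it}=\hat s_{it}$. The output $\hat V_{it}$ is
$q_{it}(\tilde s_{it})$, clipped to an interval that contains all possible values
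of $V_{it}$ and does not depend on $n$ or $t$.

\medskip
\noindent\emph{Analysis of the probability of error:} Since
$\Pr\{|Z_{it}|\ge2\}<0.046<1/20$, the law of large numbers shows that all
payloads are decoded with probability $1-o(1)$. This proves the second claim.

On this event, \eqref{eq.V} and \eqref{eq.clean} give
\begin{equation}\label{eq.close}
\Bigl|\frac{Y'_{it}}u-s_{it}\Bigr|\le\frac\Delta2+\frac{9\Delta+|Z_{it}|}u .
\end{equation}
If $|Z_{it}|\le\tau$, the right side is at most $\Delta/2+1\le\Delta$, and so
$|\hat s_{it}-s_{it}|\le\Delta$. A slot can therefore be flagged only if
$|Z_{it}|>\tau$ or the event in \eqref{eq.boundary} occurs. These unions of
events are independent across slots. Each has probability at most
\[
e^{-\tau^2/2}+4\Delta/L=N^{-32}+4\Delta/L<\delta .
\]
Hence, with probability $1-o(1)$, all payloads are decoded and no query is
truncated. Call this event success.

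Assume success. If $|Z_{it}|\le\tau$, then $s_{it}$ lies in
$[\hat s_{it}-\Delta:\hat s_{it}+\Delta]$. In a flagged slot this gives
$\tilde s_{it}=s_{it}$, and in an unflagged slot $q_{it}$ is constant on the
interval. In both cases $\hat V_{it}=V_{it}$. If $|Z_{it}|>\tau$, then
\eqref{eq.close} gives $|\tilde s_{it}-s_{it}|\le2\Delta+1+|Z_{it}|$. Since
$\tau>6$,
\[
|\hat V_{it}-V_{it}|\le1+\frac{2\Delta+1+|Z_{it}|}L\le|Z_{it}| .
\]
Without success, the error is bounded because of the clipping. For large $n$ we
obtain
\[
\E|\hat V_{it}-V_{it}|\le\sqrt{2/\pi}\,e^{-\tau^2/2}+o(1)\le N^{-32}.
\]

Finally, let $\varepsilon$ be an integer random variable with
$\E|\varepsilon|\le z^2$, where $0<z\le1/2$. Its entropy is at most its cross
entropy with the pmf $\frac{1-z}{1+z}z^{|k|}$, $k\in\mathbb Z$. Thus
\[
H(\varepsilon)\le\log\frac{1+z}{1-z}+z^2\log\frac1z\le4z .
\]
Taking $z=N^{-16}$ proves the third claim.
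\end{IEEEproof}

\section{Interactive Noisy Network Coding for Multicast and Broadcast Networks}

We now use the single hop protocol to carry messages across the network. Two
kinds of traffic are considered. In \emph{multiple source multicast}, each node
may have an independent message, and every node in a nonempty set $\Dc$ wants all
the messages. In \emph{single source broadcast}, one node has an independent
message for each destination. Sources and destinations may also relay. A rate
tuple is achievable if the average probability of error can be made arbitrarily
small.

A \emph{cut} is a nonempty proper subset $\Sc$ of the nodes. We identify it with
the set of its antennas. Let $\rho(\Sc)$ be the total rate of the messages that
have their source in $\Sc$ and a destination in $\Sc^c$. The \emph{cut-set region
at power $P$} consists of the rate tuples such that
\[
\rho(\Sc)\le I\bigl(X(\Sc);Y(\Sc^c)\,\big|\,X(\Sc^c)\bigr)
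\quad\text{for all cuts }\Sc
\]
in the network with gains $g_{ij}$, for some joint input distribution with
$\E X_j^2\le P$. The inputs may be correlated. This region contains the capacity
region at power $P$.

\medskip
\begin{theorem}\label{th.main}
Consider an $(N,\Delta)$-network with multiple source multicast or single source
broadcast traffic. Every rate tuple in the cut-set region at power $P$ whose
nonzero components are at least $1/N$ is achievable at power $\gamma P$, where
$\gamma=O(\Delta^{28}\log N)$ is given by \eqref{eq.gamma}.
\end{theorem}
\medskip

The number $N$ is only an upper bound on the number of antennas. If each antenna
has at most $\Delta$ nonzero gains, then rates as small as $\epsilon$ are covered
by replacing $N$ with $\max\{N,\lceil1/\epsilon\rceil\}$.

The proof uses two lemmas. The first says that a nearly deterministic network
performs nearly as well as a deterministic one.

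\medskip
\begin{lemma}\label{lem.det}
Consider a discrete memoryless network in which node $k$ has input $\sX_k$ and
output $\sY_k$. Fix a product distribution on $\sX=(\sX_k)_k$ and functions
$\sF_k$ of $\sX$. Let
\[
\eta=\sum_k\bigl(H(\sF_k|\sY_k)+H(\sY_k|\sF_k)\bigr).
\]
For either kind of traffic, a rate tuple is achievable if
$\rho(\Sc)<H(\sF(\Sc^c)|\sX(\Sc^c))-\eta$ for all cuts $\Sc$.
\end{lemma}

\begin{IEEEproof}
For multicast we use noisy network coding \cite[Theorem 1]{lkgc11}, with each
compressed output equal to the output itself. It achieves all rates such that,
for every cut with $\Dc\not\subseteq\Sc$,
\begin{align*}
\rho(\Sc)&<I(\sX(\Sc);\sY(\Sc^c)|\sX(\Sc^c))-H(\sY(\Sc)|\sX,\sY(\Sc^c))\\
&=H(\sY(\Sc^c)|\sX(\Sc^c))-H(\sY|\sX).
\end{align*}
In the last line, the first entropy is at least
$H(\sF(\Sc^c)|\sX(\Sc^c))-\sum_kH(\sF_k|\sY_k)$. The second is at most
$\sum_kH(\sY_k|\sF_k)$.

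For broadcast we use distributed decode-forward \cite{lkk17}. With independent
inputs and auxiliary variables $\sU_k$ generated from the inputs, it achieves all
rates such that
\[
\rho(\Sc)<I(\sX(\Sc);\sU(\Sc^c)|\sX(\Sc^c))
-\sum_{k\in\Sc^c}I\bigl(\sU_k;\sU(\Sc^c\cap[1:k-1]),\sX\,\big|\,\sX_k,\sY_k\bigr)
\]
for every cut that contains the source and omits a destination. Take
$\sU_k=\sF_k$. The first term becomes $H(\sF(\Sc^c)|\sX(\Sc^c))$, and the $k$th
term of the sum is at most $H(\sF_k|\sY_k)$.
\end{IEEEproof}
\medskip

The second lemma bounds the value of a cut by two quantities, one for each layer
of the scheme. Let $G$ be the matrix with entry $h_{ij}$ when $j\to i$ is strong,
and zero otherwise. Define
\begin{align*}
W(\Sc)&=\sum_{\text{links }j\to i:\ j\in\Sc,\ i\in\Sc^c}w_{ij},\\
D(\Sc)&=\max_{A\subseteq\Sc^c,\ T\subseteq\Sc,\ |A|=|T|}
\bigl(\log|\det G_{A,T}|-|T|\log\Lambda\bigr).
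\end{align*}
Here $A$ and $T$ are sets of antennas, and the empty determinant is $1$. Thus
$D(\Sc)\ge0$, with equality if no strong link crosses the cut.

\medskip
\begin{lemma}\label{lem.cut}
In an $(N,\Delta)$-network, every rate tuple in the cut-set region at power $P$
satisfies
\[
\rho(\Sc)\le D(\Sc)+\frac\kappa2W(\Sc)+\frac\kappa{4N}
\quad\text{for all cuts }\Sc .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Sigma$ be the second moment matrix of $X(\Sc)/\sqrt P$ under the
distribution in the definition of the region. Its entries have magnitude at most
$1$. Write $(h_{ij})_{i\in\Sc^c,j\in\Sc}=G_1+G_2+G_3$. The matrix $G_1$ holds the
strong links, $G_2$ holds the other links, and $G_3$ holds the remaining entries.
Split $W(\Sc)=W_1+W_2$ in the same way, so that $W_1$ is the number of strong
links across the cut. We have
\[
\Bigl(\sum_rG_r\Bigr)\Sigma\Bigl(\sum_rG_r\Bigr)^{\!\top}
\preceq3\sum_rG_r\Sigma G_r^\top .
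\]
For positive semidefinite $C$ and $C'$, we also have
$\log\det(I+C+C')\le\log\det(I+C)+\tr C'$. Since the Gaussian distribution
maximizes entropy,
\begin{equation}\label{eq.split}
\rho(\Sc)\le\frac12\log\det\Bigl(I+\frac3\Gamma G_1\Sigma G_1^\top\Bigr)
+\frac3{2\Gamma}\tr(G_2\Sigma G_2^\top)+\frac3{2\Gamma}\tr(G_3\Sigma G_3^\top).
\end{equation}

Each trace is at most the sum of the squared $\ell_1$ norms of the rows of the
corresponding $G_r$. A row of $G_2$ has at most $\Delta$ nonzero entries, so the
first trace is at most $\Delta W_2$. The entries of $G_3$ have magnitude below
$N^{-2}$, so the second trace is at most $1/N$. Since
$\Gamma\ge3\Delta/\kappa\ge6/\kappa$, the last two terms of \eqref{eq.split} are
at most $\kappa W_2/2$ and $\kappa/(4N)$.

For the first term, delete the zero rows and columns of $G_1$ and restrict
$\Sigma$ accordingly. At most $W_1$ rows and $W_1$ columns remain. Put
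\[
Q=I+\Sigma/\lambda,\qquad B=\sqrt{3\lambda/\Gamma}\,G_1=G_1/(\lambda\Lambda).
\]
Then $\Sigma\preceq\lambda Q$, $Q\succeq I$ and $\det Q\le e^{W_1/\lambda}$. Hence
\[
\det\Bigl(I+\frac3\Gamma G_1\Sigma G_1^\top\Bigr)\le\det(I+BQB^\top)
=\det Q\,\det(Q^{-1}+B^\top B)\le e^{W_1/\lambda}\det(I+B^\top B).
\]
Expanding in principal minors and using the Cauchy--Binet formula,
\[
\det(I+B^\top B)=\sum_{|A|=|T|}(\det B_{A,T})^2
\le e^{2D(\Sc)}\sum_{A,T}\lambda^{-|A|-|T|}
\le e^{2D(\Sc)}(1+1/\lambda)^{2W_1}.
\]
So the first term of \eqref{eq.split} is at most
$D(\Sc)+3W_1/(2\lambda)=D(\Sc)+\kappa W_1/2$.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{th.main}]
Discard the messages of rate zero, and assume that at least one message remains.

\medskip
\noindent\emph{Reduction to a connected network:} Join two nodes if a link joins
two of their antennas. If a connected component $\Sc$ of this graph is a cut,
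then $D(\Sc)=W(\Sc)=0$. Lemma~\ref{lem.cut} gives $\rho(\Sc)<1/N$, and hence
$\rho(\Sc)=0$. So every message has its source and its destinations in one
component. The messages share either their destinations or their source, so this
is the same component $\Nc$ for all of them.

Silence the nodes outside $\Nc$. What is left is an $(N,\Delta)$-network. No link
leaves $\Nc$, so for $\Sc\subset\Nc$ the quantities $\rho(\Sc)$, $D(\Sc)$ and
$W(\Sc)$ are unchanged. They still satisfy the inequality of
Lemma~\ref{lem.cut}. From now on, cuts and complements are taken in $\Nc$.

We claim that every cut satisfies
\begin{equation}\label{eq.margin}
D(\Sc)+\kappa W(\Sc)-\rho(\Sc)\ge\kappa N^{-4}>8N^{-15}.
\end{equation}
The second inequality holds because $\kappa\ge N^{-4}/6$ and $N^7>48$. If
$\rho(\Sc)=0$, the first holds because some link crosses the cut. Otherwise
$\rho(\Sc)\ge1/N$, and then $W(\Sc)\ge1/N$. Indeed, if $W(\Sc)<1/N$, no strong
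link crosses, so $D(\Sc)=0$ and Lemma~\ref{lem.cut} gives $\rho(\Sc)<1/N$. Using
the lemma again, the left side of \eqref{eq.margin} is at least
\[
\frac\kappa2W(\Sc)-\frac\kappa{4N}\ge\frac\kappa{4N}\ge\kappa N^{-4}.
\]

\noindent\emph{The induced discrete network:} Regard one run of the protocol of
Theorem~\ref{th.hop} as one use of a new network, defined as follows.
\begin{itemize}
\item The input $\sX_k$ consists of the data words on the links leaving node $k$,
and of the integers $a_{ijt}$ for its antennas $j$ and their strong links
$j\to i$.
\item Given this input, the node privately draws each $x_{jt}$ from the uniform
distribution on $\Omega_{jt}$ conditioned on the values $(a_{ijt})_i$. It then
runs the protocol.
\item The output $\sY_k$ consists of the decoded data words on the links entering
node $k$, and of the $\hat V_{it}$ for its antennas $i$.
\end{itemize}
Give the inputs the product distribution that they have in
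Theorem~\ref{th.hop}, and allow only inputs of positive probability. The
alphabets are finite, and different runs use independent noise and randomness.
So this is a discrete memoryless network. Any code for it meets the power
constraint $\gamma P$ in every realization. The private randomness can therefore
be fixed afterwards without increasing the average probability of error.

Let $\sF_k$ consist of the true incoming data words and the true $V_{it}$ of node
$k$. By \eqref{eq.V} it is a function of $\sX$. Fano's inequality for the data
words and the third claim of Theorem~\ref{th.hop} give
\begin{equation}\label{eq.eta}
\eta\le2\cdot N\cdot bn\cdot4N^{-16}+o(n)=8bnN^{-15}+o(n).
\end{equation}

\noindent\emph{Analysis of the rates:} Fix a cut $\Sc$, and let $(A,T)$ attain
$D(\Sc)$. Write $x_t=(x_{jt})_j$. The value of $V_{it}$ confines $s_{it}$ to $L$
consecutive integers, and $|(Gx_t)_i/u-s_{it}|\le\Delta/2$. It therefore confines
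$(Gx_t)_i$ to an interval of length at most $2uL$.

Given $(x_{jt})_{j\notin T}$, the value of $(V_{it})_{i\in A}$ thus confines
$(x_{jt})_{j\in T}$ to a set of volume at most $(2uL)^{|T|}/|\det G_{A,T}|$. The
density of $(x_{jt})_{j\in T}$ is at most $(4\Delta)^{|T|}$. So each value of
$(V_{it})_{i\in A}$ has conditional probability at most
$\Lambda^{|T|}/|\det G_{A,T}|=e^{-D(\Sc)}$, and
\[
H\bigl((V_{it})_{i\in A}\,\big|\,(x_{jt})_{j\notin T}\bigr)\ge D(\Sc).
\]

The slots are independent. The data words that cross the cut are independent of
all the $x_{jt}$ and of the other data words. Moreover, $\sX(\Sc^c)$ is a
function of those other data words and of the $x_{jt}$ with $j\notin T$. Hence
\[
H(\sF(\Sc^c)|\sX(\Sc^c))\ge bn\bigl(D(\Sc)+\kappa W(\Sc)\bigr)-o(n).
\]
One run takes $(b+2)n$ channel uses. By Lemma~\ref{lem.det} and \eqref{eq.eta},
the given rates are achievable if
\[
\rho(\Sc)<\frac b{b+2}\bigl(D(\Sc)+\kappa W(\Sc)-8N^{-15}\bigr)-o(1)
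\quad\text{for all cuts }\Sc .
\]
By \eqref{eq.margin}, this holds when first $b$ and then $n$ are chosen large
enough.
\end{IEEEproof}

\section{Examples}

In this section we apply Theorem~\ref{th.main} to networks in which all the gains
between nodes may be nonzero. We then give a network on which every code needs a
power factor that is polynomial in $\Delta$.

\subsection{Planar Networks with Absorption}

In an absorbing medium the gains decay exponentially with distance
\cite{xiku04}. We assume only an upper bound of this form, so arbitrary
reciprocal shadowing is allowed.

\medskip
\begin{corollary}
Let $N\ge2$ antennas lie in the plane, with at most $\nu$ in any unit disc.
Suppose that $|g_{ij}|=|g_{ji}|\le e^{-\alpha d_{ij}}$, where $d_{ij}$ is the
distance between $i$ and $j$ and $\alpha>0$. For $P\ge1$, the conclusion of
Theorem~\ref{th.main} holds with $\gamma=O\bigl((\log(NP))^{56}\bigr)$. The
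implied constant depends only on $\nu$ and $\alpha$.
\end{corollary}

\begin{IEEEproof}
Neighbors are within distance $(\log P+100\log N)/(2\alpha)$ of each other. So we
may take $\Delta=O((\log(NP))^2)$ in \eqref{eq.gamma}.
\end{IEEEproof}

\subsection{A Reciprocal Diamond Network}

The next network resembles the Gaussian CEO problem \cite{vibe97}. Many relays
observe the same signal, and each has only a weak link onward. The converse
allows arbitrary relay operations and arbitrary use of the reverse links.

\medskip
\begin{theorem}\label{th.conv}
Let $\Delta\ge82$ and $K=\lfloor\sqrt{\Delta-1}\rfloor$. There is a network of at
most $2\Delta$ single-antenna nodes, with one source and one destination, whose
gain matrix is symmetric and has at most $\Delta$ nonzero entries per row, such
that the following holds. The rate $R=\frac12\log(K/2)$ is in the cut-set region
at power $1$. If it is achievable at power $p\ge1$, then
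\[
p^2\ge\frac K{2e(3+4\log K)} .
\]
In particular, $p=\Omega(\Delta^{1/4}/\sqrt{\log\Delta})$.
\end{theorem}

\begin{IEEEproof}
The network has a source, $K^2$ helpers, $K$ relays, $K$ collectors and a
destination. Let $\beta^2=4(\log K)/K$, which is at most $1$ because $K\ge9$. The
nonzero gains, equal in both directions, are
\begin{itemize}
\item $\sqrt K$ between the source and each helper;
\item $K^{-2}$ between each helper and each relay;
\item $\beta$ between relay $i$ and collector $i$;
\item $\sqrt K$ between each collector and the destination.
\end{itemize}
There are $K^2+2K+2\le2\Delta$ nodes, and at most $K^2+1\le\Delta$ nonzero gains
per row.

\medskip
\noindent\emph{The cut-set bound:} Let all helpers send one common standard
Gaussian variable, and let all other inputs be independent standard Gaussians.
Consider a cut that contains the source but not the destination. If a helper is
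outside it, or a collector is inside it, its value is at least
$\frac12\log(1+K)$. Otherwise, with $\ell$ relays outside, its value is at least
\[
\frac12\log(1+\ell)+\frac{K-\ell}2\log(1+\beta^2).
\]
If $\ell\ge K/2$, the first term is at least $R$. If $\ell<K/2$, the second is at
least $K\beta^2/8=\frac12\log K\ge R$.

\medskip
\noindent\emph{An enhanced network:} Consider a code of length $n$ and power $p$
with message $M$. Merge the helpers with the source, and the collectors with the
destination. Let $X$ be the average of the helper inputs, so that
$\E\|X\|^2\le np$. Let $\xi_{it}$ be the input of relay $i$ at time $t$. After
time $t$, reveal to all nodes the vectors
\[
J_{it}=v\,\xi_{it}+Z'_{it},\qquad v=(\beta,K^{-1/2}),\qquad i\in[1:K],
\]
where the $Z'_{it}$ are independent standard Gaussian vectors in $\mathbb R^2$.

The first coordinate of $J_{it}$ is the output of collector $i$, with the known
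signal of the destination removed. The sum of the second coordinates, divided by
$\sqrt K$, is $K^{-1}\sum_i\xi_{it}$ plus standard Gaussian noise. This is the
component of the helper outputs along the all-ones direction, with the known
signal of the source removed.

Everything else that the two merged nodes receive consists of their own signals
and independent noise. We condition on this noise, and on any randomness of the
code, without showing it in the notation. Expectations below also average over
it. By Fano's inequality, it suffices to bound $I(M;J)$.

Now $X_t=x_t(M,J^{t-1})$. The input of a collector is a function of $J^{t-1}$.
After subtracting its contribution, relay $i$ observes $Y_i=X+Z_i$, and
$\xi_{it}$ is a function of $(Y_i^{t-1},J^{t-1})$. Let $\varphi$ denote the
standard Gaussian density in any dimension, and put
\[
f_{i,j}(y)=\prod_{t=1}^n\varphi\bigl(j_{it}-v\,\xi_{it}(y^{t-1},j^{t-1})\bigr),
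\qquad y\in\mathbb R^n,
\]
where $j$ denotes a value of $J$. Given $M=m$, the joint density of
$(Y_1,\dots,Y_K,J)$ is
\begin{equation}\label{eq.factor}
\prod_{i=1}^K\varphi\bigl(y_i-x(m,j)\bigr)f_{i,j}(y_i).
\end{equation}
Integrating backwards in time shows that
\begin{equation}\label{eq.norm}
\int\prod_if_{i,j}(y_i)\,dj=1\quad\text{for all }y_1,\dots,y_K .
\end{equation}
Write $\Phi_\sigma f(x)=\E f(x+\sqrt\sigma Z)$, with $Z$ standard Gaussian in
$\mathbb R^n$. By \eqref{eq.factor}, the density of $J$ given $M=m$ is
\[
\pi(j|m)=\prod_i\Phi_1f_{i,j}(x(m,j)).
\]

\noindent\emph{An auxiliary receiver:} Fix $\sigma\in(0,1)$. Let
$Y_0=X+\sqrt{1-\sigma}\,Z_0$, where $Z_0$ is standard Gaussian and independent of
everything else. Let $\psi$ be the $N(0,(p+1-\sigma)I)$ density. By
\eqref{eq.norm}, $\psi(y_0)\prod_i\Phi_\sigma f_{i,j}(y_0)$ is a probability
density in $(y_0,j)$. Using it in place of the true marginal density of $(Y_0,J)$
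gives
\begin{equation}\label{eq.aux}
I(M;J)\le I(M;Y_0,J)\le\frac n2\log\Bigl(1+\frac p{1-\sigma}\Bigr)
+\sum_i\E\log\frac{\Phi_1f_{i,J}(X)}{\Phi_\sigma f_{i,J}(Y_0)} .
\end{equation}

Borell's reverse hypercontractive inequality \cite{bor82}, with exponents $0$ and
$\sigma$, states that
\[
\E\log\Phi_\sigma f\bigl(x+\sqrt{1-\sigma}\,Z_0\bigr)
\ge\frac1\sigma\log\Phi_1(f^\sigma)(x)
\]
for every $x$ and every bounded positive measurable $f$. Let $Y$ have density
$\varphi(y-x)f(y)/\Phi_1f(x)$. By Jensen's inequality,
\[
\log\Phi_1(f^\sigma)(x)=\log\Phi_1f(x)+\log\E f(Y)^{\sigma-1}
\ge\log\Phi_1f(x)-(1-\sigma)\E\log f(Y).
\]
Together these give
\[
\E\log\frac{\Phi_1f(x)}{\Phi_\sigma f(x+\sqrt{1-\sigma}\,Z_0)}
\le\frac{1-\sigma}\sigma\,\E\log\frac{f(Y)}{\Phi_1f(x)} .
\]

Apply this given $(M,J)=(m,j)$, with $f=f_{i,j}$ and $x=x(m,j)$. By
\eqref{eq.factor}, $Y$ then has the conditional law of $Y_i$. So the sum in
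\eqref{eq.aux} is at most $(1-\sigma)/\sigma$ times
\[
\E\log\frac{\prod_if_{i,J}(Y_i)}{\pi(J|M)}
\le\E\log\frac{\prod_if_{i,J}(Y_i)}{\varphi(J)}
=\frac{\|v\|^2}2\sum_{i,t}\E\xi_{it}^2\le\frac{np\mu}2 ,
\]
where $\mu=K\|v\|^2=1+4\log K$. The first inequality is the nonnegativity of
relative entropy.

Choose $\sigma$ so that $(1-\sigma)/\sigma=1/(p\mu)$, that is,
$1/(1-\sigma)=1+p\mu$. If $R$ is achievable, then \eqref{eq.aux} and $p\ge1$ give
\[
\frac12\log\frac K2\le\frac12\log(1+p+p^2\mu)+\frac12
\le\frac12\log\bigl(e\,p^2(\mu+2)\bigr).
\]
This is the stated inequality.
\end{IEEEproof}
\medskip

The network of Theorem~\ref{th.conv} is an $(N,\Delta)$-network for every
$N\ge2\Delta$, and its rate $R$ exceeds $1/N$. Hence, for large $\Delta$ and
$\log N\le\Delta\le N/2$, the smallest factor $\gamma$ for which
Theorem~\ref{th.main} holds lies between $\Delta^{1/4-o(1)}$ and
$O(\Delta^{28})$.

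\section{Conclusions}

A decoded layer can be used to remove noise from the quantized layer of a relay
network. In full-duplex reciprocal Gaussian networks with known gains and at most
$\Delta$ neighbors per antenna, this achieves the multicast and broadcast cut-set
regions, for nonzero rates of at least $1/N$, with $O(\log\Delta+\log\log N)$ dB
of extra power. The order is optimal for large $\Delta$ with
$\log N\le\Delta\le N/2$.

The result concerns growth rates. The constants are far too large for practical
use, and the exponents of $\Delta$ in the two bounds do not match. The factor
$\log N$ comes from noise samples larger than $\tau$, which the scheme does not
detect. We have not determined whether this factor can be removed while the
dependence on $\Delta$ stays polynomial.

\end{document}
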